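# The Approximability of the k-Adaptive 2-Most-Vital-Arcs Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *$k$-adaptive $\ell$-most-vital-arcs problem* ($\mathrm{AVA}_{k,\ell}$), an interdictor prepares $k$ policies of at most $\ell$ arcs each, observes which of finitely many cost vectors the evader has, and then applies the best prepared policy. Wrabetz, Lamperski and Prokopyev solved the problem for $\ell=1$ on extension-parallel graphs and asked about approximation guarantees on wider classes. We study $\ell=2$, the largest budget for which networks of parallel arcs are tractable unless P = NP. We show that, unless P = NP, the best polynomial-time approximation ratio on any minor-closed class of series-parallel networks is exactly 1, exactly 2, or infinite. Eight explicit families of networks determine which case occurs, and none of them is redundant. For minor-closed classes of arbitrary acyclic networks, six of these families determine whether $\mathrm{AVA}_{k,2}$ is polynomial-time solvable or NP-hard.

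**Keywords.** Shortest path interdiction, $k$-adaptive robust optimization, hardness of approximation, series-parallel graphs, graph minors.

## 1 Introduction

The *$\ell$-most-vital-arcs problem* asks for $\ell$ arcs whose removal makes the shortest $s$-$t$ path as long as possible [1]. Wrabetz, Lamperski and Prokopyev [9] introduced a version with contingency plans. There are $m$ *evaders* in a directed graph $G=(N,A)$, and evader $i$ has nonnegative rational arc costs $c^{(i)}$. A *policy* is a set $X$ of at most $\ell$ arcs, and $Z_i(G\setminus X)$ denotes the cost for evader $i$ of a shortest $s$-$t$ path avoiding $X$. The problem is

$$\max_{X_1,\dots,X_k}\ \min_{i\in[m]}\ \max_{j\in[k]}\ Z_i(G\setminus X_j), \tag{$\mathrm{AVA}_{k,\ell}$}$$

where $X_1,\dots,X_k$ are policies and $k$ is part of the input. As in [9], we consider only instances in which no policy disconnects $s$ from $t$.

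The problem belongs to the study of $k$-adaptability under discrete uncertainty [3]. With one evader, it is polynomial-time solvable for fixed $\ell$ by enumeration, and for arbitrary $\ell$ on extension-parallel graphs [2]. With many evaders, [9] proves NP-hardness on extension-parallel graphs when $\ell$ is part of the input, and on series-parallel graphs when $\ell=1$. The same paper shows that a greedy algorithm, modeled on the 2-approximation for $k$-center [6], is exact on extension-parallel graphs when $\ell=1$. It ends by asking whether this algorithm has guarantees on more general classes.

In this note, we ask what *any* polynomial-time algorithm can guarantee when both the graph class and the budget are enlarged. For $\ell\ge3$, nothing can be guaranteed even on parallel arcs. To see this, take an undirected graph with $3k$ edges. Create one arc per vertex, and one evader per edge who pays 0 on its two ends and 1 elsewhere. Add $\ell-3$ arcs that are free for everyone. The optimal value is positive exactly when the edges can be partitioned into triangles, which is NP-complete to decide [7]. Thus $\ell=2$ is the last budget to which the positive result of [9] could extend, and it is the case we classify.

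We first fix our terminology. A *network* is an acyclic directed graph with terminals $s\ne t$ in which every node and arc lies on an $s$-$t$ path. We allow parallel arcs; subdividing them gives an equivalent instance on a simple graph. We write $\circ$ and $\parallel$ for series and parallel composition. A network is *series-parallel* if it can be built from single arcs by these operations. It is *extension-parallel* if, in addition, one operand of each series composition is a single arc. "Connected" always means weakly connected.

**Definition 1.1.** A *minor* of a network is obtained by a sequence of the following operations.

(i) *Restriction:* keep only the union of a nonempty set of $s$-$t$ paths.

(ii) *Contraction:* partition the nodes into connected sets, with $s$ and $t$ in different sets, shrink each set to a node, and discard loops. The result is required to be acyclic.

A class of networks is *minor-closed* if it includes all minors of its members.

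Deligkas and Meir [4] use a related notion, with more restricted contractions, to characterize width parameters of networks.

Let $B_n$ be the *bundle* of $n$ parallel arcs. For $n\ge3$, define

$$
\begin{aligned}
H^0_n&=B_n\circ B_3, & H^4_n&=(B_n\circ B_3)\parallel B_n,\\
H^1_n&=B_3\circ\dots\circ B_3, & H^5_n&=(B_n\circ B_2\circ B_2)\parallel B_n,\\
H^2_n&=(B_2\circ\dots\circ B_2)\parallel B_1, & H^6_n&=(B_n\circ B_2)\parallel(B_n\circ B_2),\\
H^3_n&=B_n\circ B_n, & H^7_n&=(B_2\circ B_2)\parallel\dots\parallel(B_2\circ B_2),
\end{aligned}
$$

where each composition written with dots has $n$ terms. A *variant* of one of these networks is obtained by reordering series factors. A class *contains the family $H^j$* if it includes a variant of $H^j_n$ for every $n$. An algorithm has *ratio* $\rho$ if its value is always at least $1/\rho$ times the optimum.

**Theorem 1.1.** *Consider $\mathrm{AVA}_{k,2}$ on a fixed minor-closed class $\mathcal C$ of series-parallel networks.*

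*(i) If $\mathcal C$ contains none of $H^0,\dots,H^7$, then the problem is polynomial-time solvable.*

*(ii) If $\mathcal C$ contains $H^0$ but none of $H^1,\dots,H^7$, then ratio 2 is achievable in polynomial time, and every smaller ratio is NP-hard to achieve.*

*(iii) If $\mathcal C$ contains one of $H^1,\dots,H^7$, then it is NP-hard to decide whether the optimal value is positive, even with costs in $\{0,1\}$. Hence every finite ratio is NP-hard to achieve.*

**Theorem 1.2.** *Consider $\mathrm{AVA}_{k,2}$ on any fixed minor-closed class $\mathcal C$ of acyclic networks. If $\mathcal C$ contains none of $H^0,H^1,H^2,H^5,H^6,H^7$, then the problem is polynomial-time solvable. Otherwise, every ratio smaller than 2 is NP-hard to achieve.*

The degrees of the polynomials depend on $\mathcal C$. We note two consequences.

- $\mathrm{AVA}_{k,2}$ is polynomial-time solvable on extension-parallel networks (Corollary 4.1), but the boundary is close by. The problem is exactly solvable on the networks $(B_n\circ B_2)\parallel B_n$. Its best ratio is 2 on $B_n\circ B_3$, and it has no finite ratio on $(B_n\circ B_3)\parallel B_n$, unless P = NP.
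- No family can be dropped from the lists, unless P = NP. Indeed, a minor of $H^j_n$ arises by discarding parallel branches, discarding series factors and thinning bundles. By inspection, the minors of one family contain no other family, except that those of $H^3$ and $H^4$ contain $H^0$.

Section 2 proves the lower bounds. Section 3 describes the networks that escape them, and Section 4 turns this description into an algorithm. Section 5 concludes.

## 2 Computational complexity of $\mathrm{AVA}_{k,2}$

From now on $\ell=2$. A policy $X$ *blocks* evader $i$ *at level* $\alpha$ if $Z_i(G\setminus X)\ge\alpha$. A set of policies *attains* $\alpha$ if it blocks every evader at level $\alpha$. In this section the level is 1 unless stated otherwise, and a *solution* is a set of at most $k$ policies attaining it.

If a minor-closed class contains $H^j$, then one ordering of the series factors occurs for infinitely many $n$, and hence for all $n$. Our reductions work for every ordering. In each of them, $n$ is chosen large enough to supply the arcs that we name.

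Each $H^j_n$ consists of one or more parallel *chains*, where a chain is a series composition of bundles. Let $S$ be a nonempty set of arcs in one chain, with at most one arc per bundle. Let $F(S)$ consist of $S$ and all bundles of that chain that $S$ does not meet. The evader $\langle S\rangle$ pays 0 on $F(S)$ and 1 elsewhere. For $S,S'$ in different chains, the evader $\langle S\mid S'\rangle$ pays 0 on $F(S)\cup F(S')$ and 1 elsewhere. Blocking such an evader means cutting all paths of cost 0. Therefore:

(O1) A policy blocks $\langle S\mid S'\rangle$ if and only if it consists of one arc of $S$ and one arc of $S'$.

(O2) A policy blocks $\langle S\rangle$ if and only if it meets $S$ or is a two-arc bundle of the chain of $S$.

### 2.1 Long chains

The first reduction adapts the set covering construction of [9, Theorem 2.2] to budget two. It uses the following NP-complete problem [5].

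HITTING SET

**Instance.** Nonempty subsets of $[n]$ and an integer $k$.
**Question.** Do some $k$ elements meet all the subsets?

**Theorem 2.1.** *On each of $H^1$ and $H^2$, deciding whether the optimal value is positive is NP-hard for costs in $\{0,1\}$.*

*Proof.* In $H^1_n$, fix a pair $X_q$ of arcs in the $q$-th bundle. The evader for a subset $S$ pays 1 on the third arc of each bundle $q\in S$, and 0 elsewhere. In $H^2_n$, fix an arc $b_q$ in the $q$-th factor $B_2$, let $e$ be the arc of $B_1$, and put $X_q=\{b_q,e\}$. The evader for $S$ is $\langle\{b_q:q\in S\}\mid e\rangle$. In both cases, this evader is blocked by exactly the policies $X_q$ with $q\in S$. □

### 2.2 A large bundle in series with three arcs

The next reduction starts from another NP-complete problem [5].

EXACT COVER BY 3-SETS

**Instance.** A set $U$ of size $3q$ and a collection $\mathcal T$ of triples in $U$.
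**Question.** Do some $q$ triples cover $U$?

**Theorem 2.2.** *On each of $H^3$ and $H^4$, deciding whether the optimal value is positive is NP-hard for costs in $\{0,1\}$. On $H^0$, distinguishing an optimal value of at least 2 from one of at most 1 is NP-hard for costs in $\{0,1,2\}$.*

*Proof.* We use level 1 on $H^3$ and $H^4$, and level 2 on $H^0$. Choose distinct arcs $a_x$, $x\in U$, in a factor $B_n$ of the chain with two bundles. Choose further distinct arcs $e_T$, $T\in\mathcal T$. These lie in the same bundle for $H^0$ and $H^3$, and in the separate bundle for $H^4$.

For each triple $T=\{x,y,z\}$, define a *gadget* of five policies $p_1,\dots,p_5$. Put
$$p_1=\{e_T,a_x\},\qquad p_3=\{e_T,a_y\},\qquad p_5=\{e_T,a_z\}.$$
For $H^0$ and $H^4$, put $p_2=\{e_T,b_1\}$ and $p_4=\{e_T,b_2\}$, where $b_1,b_2$ are two arcs of $B_3$. For $H^3$, let $p_2,p_4$ be two pairs of arcs in the other bundle, used for this triple only.

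For any two consecutive policies of a gadget, we add an evader who is blocked by exactly these two. Write $\{e,a\}$, with $e=e_T$, for the one with odd index.

- In $H^3$, the evader pays 0 on the four arcs of the two policies and 1 elsewhere.
- In $H^4$, the other policy is $\{e,b\}$, and the evader is $\langle a,b\mid e\rangle$.
- In $H^0$, the other policy is again $\{e,b\}$. The evader pays 0 on $e$ and $b$, pays 1 on $a$ and on the two other arcs of $B_3$, and pays 2 elsewhere. Both $\{e,a\}$ and $\{e,b\}$ give value 2. Every other policy gives value at most 1.

For each $x\in U$, we also add the evader $\langle a_x\rangle$, with doubled costs in $H^0$. By (O2), exactly the policies containing $a_x$ block it. Let $k=2|\mathcal T|+q$.

Given an exact cover, take $p_1,p_3,p_5$ for its triples and $p_2,p_4$ for all other triples. This is a solution.

Conversely, a solution has at least two policies from each gadget. If it has exactly two, they are $p_2$ and $p_4$, which contain no arc $a_x$. Suppose that $q_1$ gadgets contribute at least three policies and that $q_2$ policies belong to no gadget. Then $q_1+q_2\le q$. Every arc $a_x$ lies in some policy, so $3q\le 3q_1+2q_2$. Hence $q_2=0$ and $q_1=q$, and these $q$ triples cover $U$. □

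### 2.3 Two-arc bundles in parallel compositions

For the last three families we use a restricted form of satisfiability.

RESTRICTED SAT

**Instance.** A CNF formula in which each clause has distinct variables and is either all-positive or all-negative. Each variable has one negative occurrence and one or two positive occurrences.
**Question.** Is the formula satisfiable?

This problem is NP-complete by the usual device of a cycle of copies [8]. In an arbitrary CNF formula, replace a variable with $r$ occurrences by $x_1,y_1,\dots,x_r,y_r$. Add the clauses $x_i\vee y_i$ and $\neg y_i\vee\neg x_{i+1}$, with indices modulo $r$. They hold exactly when all $x_i$ are equal and $y_i=\neg x_i$. Replace the $i$-th literal of the original variable by $x_i$ or $y_i$, according to its sign.

**Theorem 2.3.** *On each of $H^5$, $H^6$ and $H^7$, deciding whether the optimal value is positive is NP-hard for costs in $\{0,1\}$.*

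*Proof.* **The families $H^5$ and $H^6$.** Let $b_1,b_2$ form one two-arc bundle, and let $b'$ be an arc of the other. We name an arc $a_C$ for each clause $C$, and arcs $e_x,e'_x$ for each variable $x$.

- In $H^5$, the arcs $a_C$ lie in the series factor $B_n$, and $e_x=e'_x$ lies in the separate bundle.
- In $H^6$, the bundle in series with $b_1,b_2$ holds all $e'_x$ and all $a_C$ with $C$ positive. The bundle in series with $b'$ holds all $e_x$ and all $a_C$ with $C$ negative.

Each occurrence $o$ of a variable $x$ in a clause $C$ receives two policies and an evader who is blocked by exactly these two:

| Occurrence $o$ | $p_o$ | $\bar p_o$ | Evader |
|---|---|---|---|
| $j$-th positive | $\{a_C,e_x\}$ | $\{b_j,e_x\}$ | $\langle a_C,b_j\mid e_x\rangle$ |
| negative | $\{a_C,e'_x\}$ | $\{b',e'_x\}$ | $\langle a_C,b'\mid e'_x\rangle$ |

All these policies are distinct. Let $k$ be the number of occurrences. A solution then consists of exactly one of $p_o,\bar p_o$ for each $o$.

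Let $o$ be the $j$-th positive occurrence of $x$, and let $o'$ be its negative occurrence. Add the evader $\langle b_j,b'\mid e_x\rangle$ in $H^5$, or $\langle e'_x,b_j\mid e_x,b'\rangle$ in $H^6$. Among the policies in the table, exactly $\bar p_o$ and $\bar p_{o'}$ block this evader. Finally, add $\langle a_C\rangle$ for every clause.

Call $o$ selected if $p_o$ is chosen. Solutions correspond to selections that include an occurrence in every clause and never include opposite occurrences of a variable. Such a selection exists if and only if the formula is satisfiable.

**The family $H^7$.** Label the arcs of each chain $0,1,2,3$, so that its bundles are $\{0,2\}$ and $\{1,3\}$. For an ordered pair of chains, let $(i,j)$ be the policy consisting of arc $i$ of the first and arc $j$ of the second. Suppose that two such policies agree in one coordinate and have different parity in the other. By (O1), some evader is blocked by exactly these two.

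Use chains $P_x,Q_x$ for each variable and a chain $R_C$ for each clause. Give each occurrence of $x$ its own arc, called its *port*. The negative occurrence receives arc 0 of $P_x$. The positive occurrences receive arc 1 of $P_x$ and, if needed, arc 1 of $Q_x$. Define gadgets of four policies $p_1,\dots,p_4$ as follows.

- The gadget of variable $x$ is $(0,2),(1,2),(2,2),(2,1)$ on the pair $(P_x,Q_x)$.
- For an occurrence in $C$ whose port is arc $i$ of chain $P$, the gadget is $(i,2),(3-i,2),(3-i,3),(3-i,0)$ on the pair $(P,R_C)$.

Different gadgets use different pairs of chains. For any two consecutive policies of a gadget, add an evader blocked by exactly these two. Also add $\langle a\rangle$ whenever $a$ is a port or is arc 0 of some $R_C$. Let $k$ be twice the number of gadgets. A solution must take one of $\{p_1,p_3\}$, $\{p_2,p_3\}$, $\{p_2,p_4\}$ from each gadget, and nothing else.

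Given a satisfying assignment, take $\{p_2,p_4\}$ for true variables and for occurrences of true literals. Take $\{p_1,p_3\}$ in all other gadgets. The port of a true literal is covered by the variable gadget, and the port of a false literal by its own gadget. Arc 0 of $R_C$ is covered by the gadget of a true literal in $C$. We obtain a solution.

Conversely, given a solution, declare $x$ false exactly when its gadget uses $p_1$. For each clause $C$, the gadget of some occurrence in $C$ must use $p_4$ to cover arc 0 of $R_C$. That gadget does not use $p_1$, so its port is covered by the variable gadget. For a negative occurrence this requires $p_1$, so $x$ is false. For a positive occurrence it requires $p_2$ or $p_4$, so $x$ is true. Thus every clause is satisfied. □

Theorems 2.1–2.3 give all the hardness claims of Theorems 1.1 and 1.2.

## 3 Structure of the remaining networks

Let $W_n$ be the network on nodes $s,v,w,t$ with $n$ arcs $(s,v)$, $n$ arcs $(s,w)$, one arc $(v,w)$, one arc $(v,t)$ and two arcs $(w,t)$. It is not series-parallel. Contracting $\{v,w\}$ shows that it has $H^0_n$ as a minor.

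**Definition 3.1.** For $n\ge3$, a network is *$n$-admissible* if no policy disconnects $s$ from $t$, and none of its minors is $W_n$, the reverse of $W_n$, or a variant of one of $H^1_n,\dots,H^7_n$.

Admissibility and the optimal value are unchanged if we reverse all arcs and exchange $s$ and $t$. Each statement below therefore has a mirror image. Our goal is to show that all but boundedly many of the useful arcs of an admissible network lie in two bundles.

Write $a\prec b$, and say that $b$ *follows* $a$, if some path traverses arc $a$ and later arc $b$. This is a strict partial order. A set of arcs $Y$ *dominates* a set $X$ if every $s$-$t$ path that meets $X$ also meets $Y$. In that case, removing $Y$ is at least as good as removing $X$ against every evader. For single arcs, this is the relation behind the blocker arcs of [9]. An arc is *essential* if no other arc dominates it.

A *funnel* is a subgraph with at least two arcs such that:

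- it is a network, with terminals of its own;
- one of its arcs lies on all of its paths between these terminals;
- its other nodes are incident with no arcs outside it.

The common arc dominates the funnel. We may thus replace the funnel by a single arc, whose cost for each evader is that of a shortest path through the funnel. This gives an equivalent instance on a minor with the same minimum cut size.

The inner nodes of a funnel form a component of the graph obtained by deleting its two terminals, so funnels can be found in polynomial time. A network without funnels is *reduced*. **For the rest of this section, $G$ is reduced and $n$-admissible.**

**Lemma 3.1.** *The following statements hold.*

*(a) Let $a$ have head $x$, and let $z\neq x$ be reachable from $x$. If $a$ dominates every arc of every $x$-$z$ path, then some $x$-$t$ path avoids $z$.*

*(b) Every arc $f$ is dominated by an essential arc. If $f$ follows an essential arc $a$, then every arc dominating $f$ equals $a$ or follows $a$.*

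*(c) An essential arc whose head is not $t$ is followed by an essential arc.*

*(d) If a node set contains the head of an essential arc but not $t$, then at least two arcs leave it.*

*Proof.* (a) Suppose that all $x$-$t$ paths visit $z$, and let $y\ne z$ lie on an $x$-$z$ path. Every arc leaving $y$ then lies on an $x$-$z$ path. Every $s$-$y$ path contains $a$, so every arc entering $y$ is $a$ or lies on an $x$-$z$ path. Hence $a$ and the $x$-$z$ paths form a funnel, a contradiction.

(b) Domination is transitive, so for the first claim it suffices to exclude arcs $a\prec b$ that dominate each other. Let $x,z$ be their heads. Every $x$-$t$ path contains $b$, so every $x$-$z$ path ends with $b$. A path from $s$ to an arc of an $x$-$z$ path can therefore be continued through $b$, and so it contains $a$. This contradicts (a).

For the second claim, an arc $g\neq a$ dominating $f$ is comparable with $a$. Some path through $a$ avoids $g$. If $g\prec a$, continuing this path from $a$ through $f$ gives a contradiction.

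(c) Otherwise, by (b), the arc dominates all arcs that follow it. This contradicts (a) with $z=t$.

(d) A unique leaving arc would dominate the essential arc. □

Let $\mathrm{Anc}(v)$ be the set of nodes that reach $v$, and let $\mathrm{Desc}(v)$ be the set of nodes reachable from $v$. Both include $v$. A nonempty set closed under ancestors, or under descendants, is connected. When exhibiting a minor, we name the contracted sets and discard surplus arcs without comment.

**Lemma 3.2.** *Every path has fewer than $h:=(n+1)n^2$ essential arcs.*

*Proof.* Suppose that $a_1\prec\dots\prec a_h$ are essential. Let $D_j$ be the set of ancestors of the tail of $a_j$. The sets
$$D_1,\quad D_2\setminus D_1,\quad\dots,\quad D_h\setminus D_{h-1},\quad N\setminus D_h$$
are connected, since each node of $D_{j+1}\setminus D_j$ reaches the tail of $a_{j+1}$ within that set. No arc goes backward in this list. Contract the sets to nodes $0,\dots,h$, so that $a_j$ becomes an arc $(j-1,j)$. Call all other arcs *chords*. By Lemma 3.1(d) and its mirror image, each of the nodes $1,\dots,h-1$ has an entering chord and a leaving chord.

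**Case 1.** Every arc $(i,j)$ has $j-i\le n^2$. Split the nodes into $n+1$ intervals of at least $n^2$ nodes each. No arc jumps over an interval, and every $s$-$t$ cut has at least three arcs. Contracting the intervals gives $H^1_n$.

**Case 2.** Some arc $(i,j)$ has $j-i>n^2$. Choose $n$ disjoint intervals of $n$ nodes strictly between $i$ and $j$. If one of them does not contain both ends of any chord, then at least $n$ chords enter it and at least $n$ leave it. Contracting it, the nodes before it, and the nodes after it gives $H^3_n$.

Otherwise, choose a chord inside each interval, and split $0,\dots,h$ immediately after the tail of each chosen chord. This gives $n+1$ parts. Consecutive parts are joined by a chosen chord and by one of $a_1,\dots,a_h$. The arc $(i,j)$ joins the first part to the last. Contracting the parts gives $H^2_n$. □

**Lemma 3.3.** *Some set $K'$ of fewer than $2h^2n^2$ essential arcs meets every comparable pair of essential arcs.*

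*Proof.* Take a maximal collection of disjoint pairs $a_i\prec b_i$ of essential arcs. It suffices to show that there are fewer than $h^2n^2$ pairs, so suppose otherwise.

The *height* of an essential arc is the largest number of essential arcs on a path ending with it. Heights lie in $[h]$, and arcs of equal height are incomparable. We may therefore keep $n^2$ pairs such that the $a_i$ are pairwise incomparable and so are the $b_i$.

Let $S$ consist of the ancestors of the tails of the $a_i$, and let $T$ consist of the descendants of the heads of the $b_i$. These sets are disjoint, since $b_i\prec a_j$ would imply $a_i\prec a_j$. Choose a path $Q_i$, possibly a single node, from the head of $a_i$ to the tail of $b_i$. By incomparability, it avoids $S\cup T$.

Each component of $G-(S\cup T)$ is entered only from $S$ and left only toward $T$. Contract $S$, $T$ and each component. If one component contains $n$ of the paths $Q_i$, we obtain $H^3_n$. Otherwise at least $n$ components contain such a path. Each of them has two entering and two leaving arcs by Lemma 3.1(d) and its mirror image, and we obtain $H^7_n$. □

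**Lemma 3.4.** *Let $b$ be essential. Let $J$ be the set of essential arcs $a\prec b$ for which no essential arc $g$ satisfies $a\prec g\prec b$. Then the arcs of $J$ have at most $n^2$ distinct heads.*

*Proof.* The arcs of $J$ are pairwise incomparable. Let $I\subseteq J$, and let $z\ne t$ be reachable from all heads of $I$. Write $C(I,z)$ for the set of nodes on paths from these heads to $z$. We claim that
$$|I|\ge n\quad\Longrightarrow\quad\text{fewer than $n$ arcs leave } C(I,z). \tag{1}$$
Otherwise, restrict $G$ to the paths through $I$. Contract the ancestors of the tails of $I$, the set $C(I,z)$, and the remaining nodes, which are closed under descendants. This gives $H^3_n$.

We may assume that $|J|\ge n$. For each $a\in J$, choose a path from its head to $t$ that avoids $b$. Let $z(a)$ be the tail of the arc by which this path leaves $C(J,\text{tail of }b)$. By (1), $z(a)$ takes fewer than $n$ values. Fix a value $z$ and put $I=\{a\in J:z(a)=z\}$. It suffices to show that fewer than $n$ arcs of $I$ have a head other than $z$.

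Let $a\in I$ have head $x\ne z$. Let $f$ lie on an $x$-$z$ path, and let $g$ be an essential arc dominating $f$. A path through $f$ can be continued from $z$ either through $b$ or avoiding $b$. Hence $g\ne b$, and $g$ is comparable with $b$. We cannot have $b\prec g$, since some path from the head of $b$ to $t$ avoids $g$. So $g\prec b$. By Lemma 3.1(b) and the definition of $J$, it follows that $g=a$.

Lemma 3.1(a) now gives an $x$-$t$ path avoiding $z$. It leaves $C(I,z)$ by an arc whose tail $y\ne z$ lies on an $x$-$z$ path. Every $s$-$y$ path contains $a$, so no other arc of $I$ leads to $y$. Different arcs $a$ thus give different arcs leaving $C(I,z)$, and (1) completes the proof. □

**Theorem 3.1.** *There is a number $\kappa$, depending only on $n$, with the following property. After possibly reversing $G$, its essential arcs can be partitioned in polynomial time into sets $K,E_0,E_1$ such that:*

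*(i) $|K|\le\kappa$.*

*(ii) Either $E_0=E_1=\emptyset$, or $E_0$ consists of at least $n$ parallel arcs $(u,w)$.*

*(iii) If $E_1\ne\emptyset$, then it consists of parallel arcs $(u,v)$ with $v\ne w$. There are two arcs $b_1,b_2$ with head $w$ such that every $v$-$t$ path contains one of them, and no other arc of a $v$-$w$ path is essential.*

*Proof.* By Lemmas 3.1(c) and 3.3, an essential arc outside $K'$ either ends at $t$ or belongs to the set $J$ of some $b\in K'$. By Lemma 3.4, the essential arcs have at most $\nu:=1+2h^2n^2(n^2+1)$ distinct heads. The same bound holds for tails.

Group the essential arcs by tail and head, and call a group *wide* if it has at least $n$ arcs. Let $K$ be the union of the other groups. Then $|K|\le\kappa:=n\nu^2$.

Consider two wide groups, with ends $(u,v)$ and $(u',v')$. No path meets both, since this would give the minor $H^3_n$. Restrict $G$ to the paths through these groups, and let $S=\mathrm{Anc}(u)\cup\mathrm{Anc}(u')$. The restriction retains all arcs that enter a node of $S$ or leave a node of $\mathrm{Desc}(v)\cup\mathrm{Desc}(v')$.

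Suppose that $v\ne v'$, with $v$ before $v'$ in a topological order. The set $U=\mathrm{Desc}(v)\setminus\mathrm{Desc}(v')$ is connected and has three properties.

- *Exactly two arcs leave $U$.* There are at least two by Lemma 3.1(d). If there were three, contracting $S$, $U$ and $\mathrm{Desc}(v')$ would give $H^4_n$.
- *Both arcs end at $v'$.* Otherwise $v'\ne t$, and at least two arcs leave $v'$. Contract $S$, $U$ and $\mathrm{Desc}(v')\setminus\{v'\}$. We obtain $H^6_n$ if neither arc ends at $v'$, and $W_n$ if exactly one does.
- *No essential arc has both ends in $U$.* Otherwise let $U_2$ consist of the descendants of its head within $U$, and put $U_1=U\setminus U_2$. Both sets are connected, and $v\in U_1$. By Lemma 3.1(d), both arcs leaving $U$ start in $U_2$, and so at least two arcs go from $U_1$ to $U_2$. Contracting $S,U_1,U_2,\mathrm{Desc}(v')$ gives $H^5_n$.

If $u\ne u'$, the mirror argument gives a connected set $U^-$ that contains the later tail and is entered by exactly two arcs, both from the earlier tail.

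Suppose that both the heads and the tails differ. Contract the ancestors of the earlier tail, $U^-$, $U$, and the descendants of the later head. If the later tail and the earlier head belong to the same group, we obtain a variant of $H^5_n$. Otherwise we obtain a variant of $H^6_n$. Hence any two wide groups share a tail or a head. It follows that all wide groups share a tail, or all share a head. After possibly reversing $G$, they share a tail $u$.

Suppose that there are three wide groups, with heads $v_1,v_2,v_3$ in topological order. Restrict to the paths through them, and contract
$$\mathrm{Anc}(u),\quad \mathrm{Desc}(v_1)\setminus\mathrm{Desc}(v_2),\quad \mathrm{Desc}(v_2)\setminus\mathrm{Desc}(v_3),\quad \mathrm{Desc}(v_3).$$
By the first two properties, this gives $H^5_n$. So there are at most two wide groups. Let $E_0$ be the one with the latest head, if any, and let $E_1$ be the other, if any. The three properties yield (iii). □

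## 4 Polynomial-time algorithm for admissible networks

This section gives one algorithm that provides both upper bounds.

**Theorem 4.1.** *For fixed $n$, $\mathrm{AVA}_{k,2}$ on $n$-admissible networks has a polynomial-time algorithm with ratio 2. On those that also have no variant of $H^0_n$ as a minor, it can be solved exactly in polynomial time.*

We call the second situation the *exact case*. We may assume that $G$ is reduced and use the notation of Theorem 3.1. By Lemma 3.1(b), some optimal solution uses only essential arcs. If $E_0=\emptyset$, there are boundedly many sets of such policies, and we try them all. So assume that $E_0\ne\emptyset$.

Fix a target $\alpha>0$. Put $\beta=\alpha$ in the exact case and $\beta=\alpha/2$ otherwise. Assuming that $k$ policies attain $\alpha$, we will find $k$ policies that attain $\beta$.

**Gates and special policies.** Let $R$ be the set of arcs on $s$-$u$ paths or $w$-$t$ paths. We define up to three policies, called *gates*. If $E_1\ne\emptyset$, then $\Gamma=\{b_1,b_2\}$ is a gate. It dominates $E_1$.

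In the exact case only, we use two further gates. If $w\ne t$, the arcs from $\mathrm{Desc}(w)\setminus\{t\}$ to $t$ form a gate. There are at most two such arcs, since otherwise the paths through $E_0$ would contract to $H^0_n$. This gate dominates $E_0\cup E_1$ and all arcs on $w$-$t$ paths. If $u\ne s$, its mirror image is also a gate.

A policy is *special* if it is contained in $K$ or dominated by a gate. Let $\mathcal X$ be a smallest set of policies of essential arcs that attains $\alpha$. Each gate dominates at most one member of $\mathcal X$. Indeed, two such members could be replaced by one policy of essential arcs that dominates the gate.

Let $\mathcal X_0\subseteq\mathcal X$ consist of all special members and, for each arc of $K$ used by $\mathcal X$, one member containing it. Then
$$|\mathcal X_0|\le\kappa':=(\kappa+1)^2+3+\kappa,$$
so we can enumerate all candidates for $\mathcal X_0$.

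**Traces.** Fix a candidate $\mathcal X_0$. An $s$-$t$ path is *cheap* for an evader if it costs less than $\beta$. An evader *remains* if it has a cheap path and no member of $\mathcal X_0$ blocks it at level $\beta$. A policy of essential arcs is *free* if it is not special and each of its arcs in $K$ is used by $\mathcal X_0$. For a remaining evader,
$$\text{each arc of $K$ in a free policy is avoided by some cheap path.} \tag{2}$$
For the correct candidate, the members of $\mathcal X\setminus\mathcal X_0$ are free and block all remaining evaders at level $\alpha$.

**Definition 4.1.** The *trace* of a cheap path is its $u$-$w$ subpath if the path meets $E_0\cup E_1$, and is the whole path otherwise. A policy *catches* an evader if it meets all traces of that evader.

A policy that catches an evader blocks it at level $\beta$. Catching can be tested by shortest path computations, treating the paths that avoid $E_0\cup E_1$ and those that meet it separately. The next lemma is the only place where the factor 2 is lost.

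**Lemma 4.1.** *If a free policy $X$ blocks a remaining evader at level $\alpha$, then it catches that evader.*

*Proof.* The policy meets every cheap path, and the arcs of a cheap path outside its trace lie in $R$. So we are done if $X\cap R=\emptyset$. Otherwise $X=\{x,r\}$ with $x\in E_0\cup E_1$ and $r\in R\cap K$. In the exact case such a policy is special, so we have $\beta=\alpha/2$.

Suppose that $X$ misses a trace $Q$. Then $Q$ is a $u$-$w$ path. By (2), some cheap path $P$ avoids $r$. It must contain $x$, and therefore visits $u$ and $w$. Replace its $u$-$w$ subpath by $Q$. The new path avoids $X$ and costs less than $2\beta=\alpha$, a contradiction. □

**Lemma 4.2.** *Consider a remaining evader who is caught by some free policy. One of the following descriptions applies and can be found in polynomial time.*

*(a) Exactly one policy catches the evader, and it consists of two arcs of $E_0$.*

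*(b) Some arc $o\in E_0\cup E_1$ belongs to every free catching policy, and $\{o\}$ catches the evader.*

*(c) There are an arc $o\in E_0\cup E_1$ and a nonempty set $L$ such that $\{o,y\}$ catches the evader for every $y\in L$, and every free catching policy has this form. Either $L\subseteq K$, or $o\in E_0$ and $L$ is one of $\{a\},\{a,b_1\},\{a,b_2\}$ with $a\in E_1$.*

*Proof.* A trace that meets $E_0$ is a single arc. A trace that meets $E_1$ has no essential arcs other than one arc of $E_1$ and at most one arc of $\Gamma$.

If at least two arcs of $E_0$ are traces, then (a) holds. Suppose that exactly one arc $o\in E_0$ is a trace. If there are no other traces, then (b) holds. Otherwise (c) holds, with $L$ the set of essential arcs common to all other traces.

Now suppose that no trace meets $E_0$. A free policy has at most one arc in $K$. By (2), a free catching policy must therefore contain an arc $a\in E_1$. Since $\Gamma$ does not dominate it, it equals $\{a,y\}$ with $y\in(K\cup E_0)\setminus\Gamma$. Some trace avoids $y$ and hence contains $a$. Any other free catching policy has the same form, so it can meet this trace only in $a$. Put $o=a$. If $\{a\}$ catches the evader, then (b) holds. Otherwise (c) holds, with $L$ the set of $y\in K$ for which $\{a,y\}$ catches the evader.

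To find the description, test all policies for catching. □

**Completing a candidate.** Let $\mathcal F$ be the set of policies that arise in case (a). In case (c), call $o$ an *owner* and $L$ one of its *lists*. Let $D$ be the set of arcs that arise in case (b), are not owners, and lie in no member of $\mathcal F$.

Choose for each owner $o$ a *hitting set* $Y_o$, meaning a subset of the union of its lists that meets each list. Take the policies in $\mathcal F$ and all policies $\{o,y\}$ with $y\in Y_o$. Then cover the rest of $D$ two arcs at a time. This *first completion* catches every remaining evader, and its size is
$$\varphi(Y)=|\mathcal F|+\sum_o|Y_o|+\Big\lceil\tfrac12\,\Big|D\setminus\bigcup_oY_o\Big|\Big\rceil .$$

Let $\tau_o$ be the minimum size of a hitting set for $o$. If $E_1\ne\emptyset$, there is also a *second completion*. It takes $\mathcal F$, the policies given by minimum hitting sets, and the gate $\Gamma$, and it covers $D\cap E_0$ two arcs at a time. Since $\Gamma$ dominates $E_1$, it blocks every remaining evader at level $\beta$. Its size is
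$$\psi=|\mathcal F|+\sum_o\tau_o+1+\big\lceil\tfrac12|D\cap E_0|\big\rceil .$$

**Lemma 4.3.** *In polynomial time, one can find a completion that is no larger than any set $\mathcal X'$ of free policies catching all remaining evaders.*

*Proof.* Given $\mathcal X'$, let $Y_o$ consist of the arcs $y$ in the lists of $o$ with $\{o,y\}\in\mathcal X'$. By Lemma 4.2, these are hitting sets, and $\mathcal F\subseteq\mathcal X'$. The policies $\{o,y\}$ are distinct for distinct pairs $(o,y)$, and none belongs to $\mathcal F$. Every arc of $D\setminus\bigcup_oY_o$ lies in some further member of $\mathcal X'$. Thus $|\mathcal X'|\ge\varphi(Y)$.

If $E_1=\emptyset$, no list meets $D$, so any minimum hitting sets minimize $\varphi$. If $E_1\neq\emptyset$ and some $Y_o$ is not minimum, then $\varphi(Y)\ge\psi$, since no list meets $E_0$. It therefore suffices to find *minimum* hitting sets that together contain as many arcs of $D$ as possible.

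Each list has at most one arc outside $K$. A minimum hitting set is thus determined by its intersection with $K$, and we can enumerate all of them for each owner. If all lists of an owner lie in $K$, its choice does not matter. For any other owner $o$, define
$$F_o=\{a\in E_1:\{a\}\text{ is a list of }o\},\qquad M_j=\{a\in E_1\setminus F_o:\{a,b_j\}\text{ is a list of }o\}.$$
Every minimum hitting set satisfies
$$Y_o\cap E_1=F_o\cup\bigcup_{j:\,b_j\notin Y_o}M_j .$$

If some minimum hitting set avoids both $b_1$ and $b_2$, it contains every arc of $E_1$ that any other one contains, and we fix this choice. Otherwise each minimum hitting set omits at most one $b_j$. If it omits $b_j$, then $|M_j|\le1$, because replacing $M_j$ by $b_j$ gives another hitting set. Such an owner contributes $F_o$ and at most one further arc of $E_1$.

Remove from $D$ all sets $F_o$ and all fixed choices. Join each undecided owner to every remaining arc of $D$ that occurs in one of its minimum hitting sets. A maximum matching in this bipartite graph gives the best choices. □

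The procedure for one target is summarized below.

---
**Algorithm 1** Completion algorithm for target $\alpha$

1. **for** each set $\mathcal X_0$ of at most $\kappa'$ policies of essential arcs **do**
2. &emsp;determine the remaining evaders and the free policies
3. &emsp;**if** every remaining evader is caught by some free policy **then**
4. &emsp;&emsp;compute $\mathcal F$, $D$ and the lists by Lemma 4.2
5. &emsp;&emsp;compute a completion $\mathcal X_1$ by Lemma 4.3
6. &emsp;&emsp;**if** $|\mathcal X_0|+|\mathcal X_1|\le k$ **then return** $\mathcal X_0\cup\mathcal X_1$, padded to $k$ policies
7. **return** failure
---

*Proof of Theorem 4.1.* For fixed $n$, Algorithm 1 runs in polynomial time, and every set it returns attains $\beta$. Suppose that $k$ policies attain $\alpha$, and consider the correct candidate $\mathcal X_0$. By Lemma 4.1, the free policies in $\mathcal X\setminus\mathcal X_0$ catch all remaining evaders. Lemma 4.3 gives $|\mathcal X_1|\le|\mathcal X\setminus\mathcal X_0|$, so the algorithm does not fail.

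The optimal value is one of the polynomially many numbers $Z_i(G\setminus X)$. Run the algorithm with each positive such number as the target, and keep the best output. If all runs fail, the optimal value is 0 and any policies are optimal. □

*Proof of Theorems 1.1 and 1.2.* Only the algorithmic claims remain. A minor-closed class that does not contain the family $H^j$ includes no variant of $H^j_n$ for any sufficiently large $n$.

In Theorem 1.1, the class includes neither $W_n$ nor its reverse, since they are not series-parallel. In cases (i) and (ii), all instances are therefore $n$-admissible for one fixed $n$. Theorem 4.1 applies, and case (i) is its exact case.

In Theorem 1.2, excluding the variants of $H^0_n$ also excludes the variants of $H^3_n$ and $H^4_n$, as well as $W_n$ and its reverse. The exact case of Theorem 4.1 applies again. □

An extension-parallel network is a parallel composition of single arcs and funnels, so it reduces to a bundle. Bundles form a minor-closed class that contains none of the eight families. Hence:

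**Corollary 4.1.** *$\mathrm{AVA}_{k,2}$ is polynomial-time solvable on extension-parallel networks.*

## 5 Conclusion

Assuming P ≠ NP, we have determined the best polynomial-time ratio for $\mathrm{AVA}_{k,2}$ on every minor-closed class of series-parallel networks. We have also located the boundary of exact solvability among all minor-closed classes of acyclic networks. The polynomial-time solvability shown in [9] extends to budget two. However, on every minor-closed series-parallel class with a finite ratio, all but boundedly many essential arcs of a reduced instance lie in two bundles.

One approximation question for acyclic networks is left open. If a minor-closed class contains none of $H^1,\dots,H^7$ but includes $W_n$ or its reverse for every $n$, we have shown only that ratios below 2 are NP-hard. It would also be useful to know whether the exponent in Theorem 4.1 can be made independent of $n$.
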